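# Sharp contamination bias of robust regression neural networks: The effects of width and depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Jana (2026) train regression neural networks (NNs) by minimizing a $\beta$-divergence, and show that the resulting predictor, the rRNet, has a bounded influence function. This suggests that a fraction $\epsilon$ of outliers moves the predictions by $O(\epsilon)$. We determine how far this conclusion holds for ReLU networks with bounded features, in every input dimension. With one hidden layer, the maximum bias has order $\epsilon$ if the network has at most one node more than the true regression function needs. With two or more spare nodes its order is exactly $\epsilon^{2/3}$, however wide the network is. With two or more hidden layers, each having at least four nodes, the order is exactly $\epsilon^{1/2}$, already for the regression function $|x_1|$. In both cases a fixed proportion of all predictions is affected. Neither exponent can be improved by changing the loss, since the lower bounds on the bias also hold for general M-estimators and their trimmed versions. The upper bounds rest on a stability property of shallow ReLU networks that is uniform over all weights.

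## 1 Introduction

Regression NNs are usually protected against outliers by replacing the squared error with a robust loss. Ghosh and Jana (2026) use the density power divergence (DPD) of Basu et al. (1998), and call the resulting method the rRNet. Their local robustness guarantee is a formula for the influence function (IF) of the predictor, which is bounded when the tuning parameter $\beta$ is positive. The formula handles redundant parameters through a pseudo-inverse and extends to ReLU networks by smoothing. An IF, however, is a derivative at zero contamination. The natural strengthening is a bound of order $\epsilon$ on the maximum bias (Huber, 1964) over all contaminations of size $\epsilon$.

For linear regression, the difference between these guarantees is well understood. Estimators based only on residuals can have bias of order $\sqrt\epsilon$, although order $\epsilon$ is attainable (Martin et al., 1989; Yohai and Zamar, 1993; He and Simpson, 1993). That loss is caused by leverage points with unbounded features. For NNs, Werner (2022) and Okuno and Yagishita (2023) study breakdown, and the latter observe that networks can fit outliers even under a robust loss. Fan et al. (2022) prove lower bounds for Huber regression with growing networks under heavy-tailed noise, using the fact that fitting outliers can compensate for errors elsewhere. To our knowledge, the order of the maximum bias of an overparameterized network has not been determined. Standard arguments only place it between $\epsilon$ and $\sqrt\epsilon$.

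In this article, we find this order for ReLU networks when all features, including those of the outliers, lie in a cube. Writing $K_*$ for the number of nodes in the true regression function, the results are as follows.

| Fitted network | Maximum bias of the rRNet |
|---|---|
| One hidden layer, $K_*$ or $K_*+1$ nodes | $\asymp\epsilon$ |
| One hidden layer, at least $K_*+2$ nodes | $\asymp\epsilon^{2/3}$ |
| Two or more hidden layers of widths at least 4, truth $\lvert x_1\rvert$ | $\asymp\epsilon^{1/2}$ |

Thus the linear bound suggested by the IF survives exactly one spare node. Beyond that, the rRNet is still rate-optimal among M-estimators and trimmed estimators, but no member of this class has linear bias.

We use two ideas from NN theory. Zhou et al. (2021) show, for Gaussian features and nonnegative output weights, that a displacement $\delta$ of the nodes can cost only $\delta^3$ in an overparameterized network. They also show that a squared error $\epsilon$ places a fitted node within $O(\epsilon^{1/3})$ of each true node. We need this localization when signed nodes can cancel, and we follow them in grouping fitted nodes around true ones. For deep networks, we use the equality case of the bound of Chen (2016) on the number of kinks.

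Section 2 fixes the framework. Sections 3 and 4 treat shallow and deep networks, Section 5 treats other losses, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 The rRNet and its maximum bias

### 2.1 Model setup and notation

Let $\mathcal X=[-1,1]^p$. Under the clean distribution $G$,
$$Y=\mu_*(X)+\sigma_*Z,$$
where $Z$ is independent of $X$ and has density $f$. We fix $\beta\in(0,1]$ and assume the following throughout.

- **(D0)** $X$ has a density on $\mathcal X$ that is bounded away from zero and infinity.
- **(D1)** $f$ is symmetric, $f^\beta$ is Lipschitz, and $f'$ has bounded variation and is negative a.e. on $(0,\infty)$.

The Gaussian, logistic and Laplace densities satisfy (D1).

For $\mathbf K=(K_1,\dots,K_L)$, let $\mathcal N_{\mathbf K}$ be the class of fully connected ReLU networks with these hidden widths and a linear output. Let $\mathcal N_{\mathbf K}^+$ be the same class with an arbitrary affine function of $x$ added to the output (a skip connection). With one hidden layer, the members of $\mathcal N_K^+$ are
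$$\mu=\ell_0+\sum_{k=1}^K s_k(v_k)_+,\qquad s_k=\pm1,\quad \ell_0,v_1,\dots,v_K\text{ affine}, \tag{1}$$
and $\mathcal N_K$ is the subclass with constant $\ell_0$. For these shallow classes we assume:

- **(T0)** $\mu_*=\ell_*+\sum_{j=1}^{K_*}s_j^*(v_j^*)_+$ with $1\le K_*\le K$, where the sets $\{v_j^*=0\}$ are distinct hyperplanes meeting the interior of $\mathcal X$. If the class is $\mathcal N_K$, then $\ell_*$ is constant.

Every non-affine member of $\mathcal N_K^+$ satisfies (T0) for that class.

We write $h=\mu-\mu_*$ for the error of a network $\mu$, and
$$\|h\|_{[q]}=\big(E\min\{|h(X)|,1\}^q\big)^{1/q},\qquad q=1,2.$$
Both quantities satisfy the triangle inequality. Further, $|S|$ is the volume of a set $S$, $\|g\|_S=\sup_S|g|$, and $\|g\|_\infty=\|g\|_{\mathcal X}$. Positive constants $c,C$ may depend on $G$, the architecture and the loss, but not on $\epsilon$ or the contamination. The symbol $\asymp$ denotes two-sided bounds with such constants for all small $\epsilon$.

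### 2.2 The maximum bias

Let $G_\epsilon=(1-\epsilon)G+\epsilon Q$, where $Q$ is any distribution on $\mathcal X\times\mathbb R$. Given a class $\mathcal N$ and a scale floor $\sigma_0\in(0,\sigma_*]$, the rRNet minimizes
$$\mathcal L_\beta(\mu,\sigma)=\frac1{\sigma^\beta}\left[\int f^{1+\beta}-\Big(1+\frac1\beta\Big)E_{G_\epsilon}f^\beta\Big(\frac{Y-\mu(X)}\sigma\Big)\right] \tag{2}$$
over $\mu\in\mathcal N$ and $\sigma\ge\sigma_0$.

The infimum need not be attained. An *$\eta$-minimizer* of a criterion is a point whose value is within $\eta$ of the infimum, and a *fit* is the network of any $\epsilon^3$-minimizer. The maximum bias is
$$B_\beta(\epsilon)=\sup\big\{\|\mu-\mu_*\|_{[1]}:\ \mu\text{ is an rRNet fit at }G_\epsilon\text{ for some }Q\big\}.$$
Each of our lower bounds gives a single $Q$ at which *every* fit is biased. Hence a smaller tolerance, or a favorable choice among minimizers, does not change the results.

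**Remark 2.1.** The total variation distance between $G$ and the model $(\mu,\sigma_*)$ is $P(2\sigma_*|Z|\le|h(X)|)$, which is of the order $\|h\|_{[1]}$. For any other scale it is at least $c\|h\|_{[1]}$, as the event $\{(Y-\mu(X))h(X)>0\}$ shows. A minimum total variation functional therefore has bias $O(\epsilon)$ for every architecture (Donoho and Liu, 1988). The slower rates below are caused by the learning rule.

**Remark 2.2.** The sets $\{(x,y):|y-\mu(x)|<u\}$ form a VC class (Bartlett et al., 2019), so the empirical DPD-loss converges uniformly to (2). An empirical $\epsilon^3/2$-minimizer based on an independent sample from $G_\epsilon$ is therefore a fit with probability tending to one.

## 3 One hidden layer: The two-thirds law

**Theorem 3.1.** *Let $\mathcal N$ be $\mathcal N_K$ or $\mathcal N_K^+$, and assume (T0). Then*
$$B_\beta(\epsilon)\asymp\begin{cases}\epsilon&\text{if }K\le K_*+1,\\ \epsilon^{2/3}&\text{if }K\ge K_*+2.\end{cases}$$
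*In the second case, for every small $\epsilon$ there is a finitely supported $Q$ at which every fit satisfies*
$$P\big(|\mu(X)-\mu_*(X)|\ge c\,\epsilon^{2/3}\big)\ge c. \tag{3}$$

The exponent arises as follows. We place a thin zigzag of outliers at distance $\delta$ from a true kink. It is chosen so that fitting it requires all the spare nodes and also the node responsible for that kink. Moving this node creates an error of size $\delta$ on a slab of width $\delta$, at a cost of order $\delta^3$. The network accepts this cost when $\delta^3$ is a small multiple of $\epsilon$. The error has integral of order $\delta^2$, and the estimating equation of the intercept spreads an error of that order over the feature space. A thin spike needs three nodes, which explains the threshold $K_*+2$.

The harder part is to show that no other contamination does more. The information matrix can be arbitrarily ill-conditioned near the truth, so we cannot bound its pseudo-inverse. Lemma B.2 provides a substitute: an $L^1$ stability bound for piecewise affine functions that holds uniformly over all arrangements of a given number of hyperplanes. It is analogous to the knot-independent bounds for univariate spline projections (Shadrin, 2001).

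The same effect occurs in the setting of the IF analysis of Ghosh and Jana (2026, Section 4), where the design is finite and one response value is contaminated.

**Example 3.1 (Three nodes and one outlier).** Let $n$ be even, and let $X$ be uniform on the points $x_i=-1+(2i-1)/n$. Take $\mu_*(x)=x_+$ and $\mathcal N=\mathcal N_3$. With the two spare nodes inactive, the parameter gradients span $1$, $\mathbf 1\{x>0\}$ and $x\mathbf 1\{x>0\}$. The entries of the corresponding hat matrix are $O(1/n)$. The IF therefore predicts a shift of $O(\epsilon)$, uniformly in $n$ and in the outlier. However, whenever $C/n\le\epsilon\le c$, there is a design point $x_i$ such that, for $Q$ the point mass at $(x_i,2)$, every fit satisfies
$$\frac1n\sum_{j=1}^n\min\{|\mu(x_j)-\mu_*(x_j)|,1\}\ge c\,\epsilon^{2/3}.$$
For $\epsilon$ of order $1/n$, this exceeds the linear prediction by a factor of order $n^{1/3}$. The outlier depends on $\epsilon$, so the example concerns the uniformity of the IF approximation rather than the derivative at a fixed outlier. $\square$

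## 4 Several hidden layers: The square-root law

In a shallow network, the nodes that form a spike can also produce an arbitrary affine jump across it. This keeps the largest errors inside a thin slab. In a deep network, outliers can remove that freedom.

**Theorem 4.1.** *For every class $\mathcal N$ containing $\mu_*$, we have $B_\beta(\epsilon)\le C\sqrt\epsilon$. Now let $\mathcal N$ be $\mathcal N_{\mathbf K}$ or $\mathcal N_{\mathbf K}^+$, with $L\ge2$ and all $K_l\ge4$, and let $\mu_*(x)=|x_1|$. Then for every small $\epsilon$ there is a $Q$ at which every fit satisfies*
$$P\big(|\mu(X)-\mu_*(X)|\ge c\sqrt\epsilon\big)\ge c. \tag{4}$$
*In particular, $B_\beta(\epsilon)\asymp\sqrt\epsilon$.*

Here the outliers force the network to have the largest number of kinks that its architecture permits. In such a network, the two lines approximating the branches of $|x_1|$ must meet at a particular first-layer kink, whose position the outliers control. Moving this kink by $\delta$ moves a whole branch, at a cost of only $\delta^2$. The construction uses responses in $[0,2]$, so neither the features nor the responses are extreme.

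Combining the two theorems separates shallow from deep networks on the same clean distribution.

**Corollary 4.1.1.** *Let $\mu_*(x)=|x_1|$ and allow a skip connection. The maximum bias of the rRNet has order $\epsilon$ for one hidden layer with one or two nodes. It has order $\epsilon^{2/3}$ for one hidden layer of any larger width, and order $\epsilon^{1/2}$ for every deeper network with widths at least four.*

## 5 Other loss functions: Lower bounds

We next ask whether a different loss can do better. For a loss $\rho$ and a trimming proportion $\alpha\in[0,1/2]$, consider
$$\mathcal L_{\rho,\alpha}(\mu)=\int_0^\infty\big(G_\epsilon\{|Y-\mu(X)|>u\}-\alpha\big)_+\,d\rho(u). \tag{5}$$
This is the expected loss after the largest fraction $\alpha$ of the absolute residuals is discarded. Put
$$A(y)=E\rho(\sigma_*Z-y)-E\rho(\sigma_*Z).$$

- **(L0)** $\rho$ is even, continuous, nondecreasing on $[0,\infty)$, and vanishes exactly at $0$. The expectations defining $A$ are finite, and $A(y)=O(y^2)$ as $y\to0$.

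For the three error densities named above, this covers the squared, absolute, Cauchy, Huber and Tukey losses, together with their trimmed versions.

**Theorem 5.1.** *Assume (L0), and define fits by the criterion (5). For every small $\epsilon$, each of the following holds for a suitable $Q$.*

*(a) In the setting of Theorem 3.1 with $K\ge K_*+2$, every fit has $\|h\|_{[1]}\ge c\,\epsilon^{2/3}$.*

*(b) If, in addition, $\rho$ is unbounded and $\alpha=0$, then every fit has $\|h\|_{[1]}\ge c$.*

*(c) For the deep classes and the regression function of Theorem 4.1, every fit satisfies (4).*

Parts (a) and (c) show that the rRNet has the best exponents in this family. Part (b) shows that it has a real advantage over untrimmed unbounded losses. With two spare nodes, the maximum bias under the absolute, Huber or Cauchy loss does not even tend to zero with $\epsilon$.

## 6 Concluding remarks

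For shallow ReLU networks, the bounded IF of the rRNet can be upgraded to a linear bias bound exactly when there is at most one spare node. Further width lowers the exponent to $2/3$ and no further. Depth can lower it to $1/2$, the worst value possible for the rRNet.

These results concern global minimizers with unrestricted weights, and the constants depend on the architecture and on $\mu_*$. The lower bounds use spikes whose weights grow as $\epsilon\to0$, so it remains open whether weight penalties or early stopping restore linear bias. It is also open which other regression functions give the exponent $1/2$ for deep networks, and what the exponents are for smooth activations.

## Appendix A. Properties of the loss functions

We take $\epsilon\le1/4$ throughout. Nothing in this appendix uses (D0). By (D1), for each $u>0$ the probability $P(|\sigma_*Z-y|>u)$ is even in $y$ and nondecreasing in $|y|$. Integrating with respect to $d\rho(u)$ shows that $A$ has the same properties.

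**Lemma A.1.** *Let $\rho_\sigma(u)=f^\beta(0)-f^\beta(u/\sigma)$. There is a $\sigma_1<\infty$ such that, for small $\epsilon$, every rRNet fit is a $C\epsilon^3$-minimizer of*
$$R(\mu)=(1-\epsilon)EA(h)+\epsilon E_Q\,\rho(Y-\mu(X)),$$
*with $\rho=\rho_\sigma$ for some $\sigma\in[\sigma_0,\sigma_1]$. Uniformly in these $\sigma$, the functions $\rho$ and $A'$ are bounded and Lipschitz, $\kappa=A''(0)$ lies in $[c,C]$, and*
$$c\min(y^2,1)\le A(y)\le C\min(y^2,1),\qquad |A'(y)-\kappa y|\le Cy^2. \tag{A.1}$$

*Proof.* We have $\mathcal L_\beta(\mu_*,\sigma_*)\le-\frac12\sigma_*^{-\beta}\int f^{1+\beta}$, while $\mathcal L_\beta(\mu,\sigma)\ge-C\sigma^{-\beta}$. This bounds the scale of a fit. For fixed $\sigma$, the loss (2) equals $(1+1/\beta)\sigma^{-\beta}R(\mu)$ plus a constant.

Let $f_*$ be the density of $\sigma_*Z$. Then $A'=\rho*f_*'$ and $A''=\rho'*f_*'$ are bounded. Also $A''$ is Lipschitz, because $\rho'$ is bounded and $f_*'$ has bounded variation. Finally, $\kappa=\int|\rho'f_*'|=\int\rho\,df_*'$ is positive and continuous in $\sigma$. Taylor's formula and the monotonicity of $A$ give (A.1). $\square$

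All estimates for $R$ below are uniform in $\sigma$. Since $\rho_\sigma\ge\rho_{\sigma_1}$, the contaminations we construct can be chosen independently of $\sigma$. Comparing an $\eta$-minimizer of $R$ with $\mu_*$ gives
$$\|h\|_{[2]}^2\le C\big(\epsilon\min\{\|h\|_\infty,1\}+\eta\big). \tag{A.2}$$

The next lemma forces a fit to follow the outliers. It applies to $R$ as well, since $R$ differs from $\mathcal L_{\rho_\sigma,0}$ by a constant.

**Lemma A.2.** *Let $Q$ be concentrated on the graph of some $\tilde\mu\in\mathcal N$, and let $u>0$ satisfy $\frac34P(\sigma_*|Z|>u)\ge\alpha$. Then every $\eta$-minimizer $\mu$ of (5) satisfies*
$$\epsilon\,\rho(u)\,Q\{|Y-\mu(X)|>u\}\le EA(\tilde\mu-\mu_*)+\eta.$$

*Proof.* Put $F(w)=(1-\epsilon)P(\sigma_*|Z|>w)$ and $L_0=\int_0^\infty(F-\alpha)_+\,d\rho$. For every $\mu$ and $w>0$,
$$G_\epsilon\{|Y-\mu(X)|>w\}\ge F(w)+\epsilon Q\{|Y-\mu(X)|>w\}.$$
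Since $F\ge\alpha$ on $[0,u]$, it follows that
$$\mathcal L_{\rho,\alpha}(\mu)\ge L_0+\epsilon\rho(u)Q\{|Y-\mu(X)|>u\}.$$
On the other hand, $\tilde\mu$ has zero residuals under $Q$ and the positive part is 1-Lipschitz. Hence $\mathcal L_{\rho,\alpha}(\tilde\mu)\le L_0+EA(\tilde\mu-\mu_*)$. $\square$

## Appendix B. Geometry of shallow ReLU networks

For a convex body $S\subset\mathbb R^k$ and a nonzero affine function $\ell$, we have the Remez-type inequality
$$\big|\{x\in S:|\ell(x)|\le\lambda\|\ell\|_S\}\big|\le C_k\lambda|S|,\qquad\lambda>0. \tag{B.1}$$
Indeed, by John's theorem we may assume that $S$ lies between concentric balls of radii $1$ and $k$. If $|\nabla\ell|\le\|\ell\|_S/(4k)$, then $|\ell|\ge\|\ell\|_S/2$ on $S$. Otherwise, the set in (B.1) lies in a slab of width $8k\lambda$. In particular, if $E\subset S$ and $|E|\ge c|S|$, then $|\ell|\ge c'\|\ell\|_S$ on at least half of $E$.

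Let $v_1,\dots,v_N$ be affine functions whose zero sets are distinct hyperplanes meeting the interior of $\mathcal X$. Put $I_k=\mathbf 1\{v_k>0\}$. Let $V$ be the space of functions equal a.e. to $\ell_0+\sum_{k=1}^NI_k\ell_k$, with all $\ell_k$ affine. **The constants in the next two lemmas depend only on $N$, $p$ and the bounds in (D0).**

For each $I'$ among $0$, $1$, $I_j$ and $1-I_j$ with $j<N$, take the supremum of $|v_N|$ over the points of $\mathcal X$ at which $I'\ne I_N$. Let $t>0$ be the smallest of these suprema, attained at $I_N'$. Define the slab
$$S=\{x\in\mathcal X:|v_N(x)|\le t\}.$$
Thus $I_N-I_N'$ vanishes outside $S$. If $I_N'$ comes from $v_j$, then $\{v_j=0\}\cap\mathcal X\subset S$, because $v_j$ takes both signs in $\mathcal X$ near each point of this set.

**Lemma B.1.** *For every $g=\ell_0+\sum_kI_k\ell_k\in V$,*
$$|S|\min\{\|\ell_N\|_S,1\}^2\le C\|g\|_{[2]}^2.$$

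*Proof.* Write $v=v_N$ and $D=S\cap\{v=0\}$. Since $0$ and $1$ are among the candidates for $I'$, there are $z^\pm\in S$ with $v(z^\pm)=\pm t$. We first show that
$$\|v_j\|_S\le12\|v_j\|_D\qquad(j<N). \tag{B.2}$$

Put $b=\|v_j\|_D$, and choose $a$ so that $w=v_j-av$ vanishes at $z^-$. If $x\in S$ and $v(x)\ge0$, then $\lambda x+(1-\lambda)z^-\in D$ for some $\lambda\in[1/2,1]$, so $|w(x)|\le2b$. Repeating this with $z^+$ for the points with $v(x)\le0$ gives $\|w\|_S\le4b$.

Suppose that $|a|t>8b$. Then $v_j$ has the strict sign of $av$ on $S\cap\{|v|\ge t/2\}$. The same holds on $\mathcal X\setminus S$. For example, if $v(x)>t$, then on the segment from $z^-$ to $x$ the function $v_j$ has already changed sign when $v$ reaches $t$. So $I_j$ or $1-I_j$ agrees with $I_N$ wherever $|v|\ge t/2$, contrary to the choice of $t$. Hence $|a|t\le8b$, which proves (B.2).

By (B.1) applied to $D$, there is a $y\in D$ with $|v_j(y)|\ge c\|v_j\|_D$ for all $j<N$. (For $p=1$, $D$ is a single point.) By (B.2), no $v_j$ with $j<N$ vanishes on
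$$S'=y+\tfrac c{48}(S-y).$$
The two sides of $D$ in $S$ contain the sets $(z^\pm+S)/2$. Each side of $D$ in $S'$ therefore has volume at least $c'|S|$. On these two sides, $g$ agrees with affine functions whose difference is $\ell_N$. One of them has norm at least $\|\ell_N\|_S/2$ on $S$, and (B.1) completes the proof. $\square$

Apply the construction above to $v_1,\dots,v_k$ for each $k\le N$. This gives a slab $S_k$ and a function $J_k=I_k-I_k'$ with $|J_k|\le\mathbf 1_{S_k}$. Put $J_0=1$ and $S_0=\mathcal X$. The change from $(I_k)$ to $(J_k)$ is triangular, so every $g\in V$ can be written as $g=\sum_{k=0}^NJ_k\ell_k$ with $\ell_k$ affine.

**Lemma B.2.** *(i) For such a representation and every $k$,*
$$|S_k|\min\{\|\ell_k\|_{S_k},1\}^2\le C\|g\|_{[2]}^2.$$
*(ii) If $g=\sum_{k\in\mathcal K}J_k\ell_k$ for an index set $\mathcal K$, then*
$$E|g|\le C\sup\big\{|E[gJ_k\ell]|:\ k\in\mathcal K,\ \ell\text{ affine},\ \|\ell\|_{S_k}\le1\big\}.$$

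*Proof.* (i) Lemma B.1 gives the case $k=N$, and hence $\|J_N\ell_N\|_{[2]}\le C\|g\|_{[2]}$. Subtract $J_N\ell_N$ and proceed downwards. For $k=0$, use (B.1).

(ii) For each $k\in\mathcal K$, take an Auerbach basis $(\ell_{k,i})_i$ of the affine functions under $\|\cdot\|_{S_k}$. Its elements have norm one, and the coefficients of any $\ell$ are bounded by $\|\ell\|_{S_k}$. For $a=(k,i)$, put $\phi_a=J_k\ell_{k,i}$ and $m_a=|S_k|$. Let $\Gamma=(E\phi_a\phi_b)$ and $M=\operatorname{diag}(m_a)$.

Applying (i) to small multiples of functions in the span of the $\phi_a$ gives $\Gamma\succeq cM$. Hence $\det(\Gamma M^{-1})\ge c$. Also $|\Gamma_{ab}|\le Cm_b$, so $\Gamma M^{-1}$ has bounded entries. By Cramer's rule its inverse is bounded. For $g=\sum_a\xi_a\phi_a$, we conclude that
$$E|g|\le C|M\xi|_1\le C|\Gamma\xi|_\infty=C\max_a|Eg\phi_a|.\qquad\square$$

The last lemma groups the nodes of a network close to $\mu_*$. Since $v_+=(-v)_++v$, we may replace $v_k$ by $-v_k$ in (1) if we adjust $\ell_0$. We call this *reversing* the node.

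**Lemma B.3.** *Assume (T0), and consider a sequence of networks (1) with $h\to0$ in probability. After deleting zero nodes, reversing some nodes and passing to a subsequence, the following hold.*

*(i) For each $j$, the set $\mathcal C_j$ of nodes whose hyperplanes converge to $\{v_j^*=0\}$ is nonempty. For $k\in\mathcal C_j$, we have $v_k/\|v_k\|_\infty\to v_j^*/\|v_j^*\|_\infty$.*

*(ii) Put*
$$D_j=\sum_{k\in\mathcal C_j}s_kv_k-s_j^*v_j^*,\qquad \Delta=\|\ell_0-\ell_*\|_\infty+\sum_j\|D_j\|_\infty.$$
*Then $P(|h|\ge c\Delta)\ge c$, where $c$ may depend on the subsequence. In particular, $\Delta=O(\|h\|_{[1]})$.*

*(iii) If $\mathcal C_j=\{k\}$, then eventually $s_k=s_j^*$ and $\|v_k-v_j^*\|_\infty\le\Delta$.*

*Proof.* Pass to a subsequence on which the signs are constant and $v_k/\|v_k\|_\infty\to\bar v_k$ for all $k$. Call an interior point $z$ regular if no $\bar v_k$ or $v_j^*$ vanishes there. On a fixed ball around such a point, $h$ eventually equals an affine function $h[z]$.

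Fix a regular point $z_0$. For each $j$, fix regular points $z_j^\pm$ with $\pm v_j^*(z_j^\pm)>0$ that no other true or limiting hyperplane separates. Orient the nodes of $\mathcal C_j$ like $v_j^*$, and orient all remaining nodes to be negative at $z_0$. Then
$$h[z_j^+]-h[z_j^-]=D_j,\qquad h[z_0]=\ell_0-\ell_*+\sum_{j:\,v_j^*(z_0)>0}D_j.$$
So $\|h[z]\|_\infty\ge c\Delta$ at one of these finitely many points, and (B.1) gives (ii). In particular $D_j\to0$, which gives (i) and (iii). $\square$

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 3.1: Upper bounds

Put $\gamma=1$ if $K\le K_*+1$, and $\gamma=2/3$ otherwise. In Steps 1–4 we show that, for small $\epsilon$ and $0<\eta\le\epsilon$, every $\eta$-minimizer of $R$ over $\mathcal N_K^+$ satisfies
$$\|h\|_{[1]}\le C(\epsilon^\gamma+\sqrt\eta). \tag{C.1}$$
By Lemma A.1, this proves the upper bounds for $\mathcal N_K^+$. Step 5 removes the skip connection.

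**Step 1: Approximate estimating equations.** Fix the signs in (1), and let $\theta=(\ell_0,v_1,\dots,v_K)$. Given an $\eta$-minimizer $\mu_{\theta_0}$, we follow Ekeland (1974) and minimize the continuous, coercive function
$$R(\mu_\theta)+\sqrt\eta\,\|\mu_\theta-\mu_{\theta_0}\|_\infty+\epsilon^2|\theta-\theta_0|.$$
The resulting network $\mu=\mu_\theta$ is again an $\eta$-minimizer, and $\|\mu-\mu_{\theta_0}\|_\infty\le\sqrt\eta$. It suffices to prove (C.1) for $\mu$. For every $\theta'$,
$$R(\mu_{\theta'})-R(\mu)\ge-\sqrt\eta\,\|\mu_{\theta'}-\mu\|_\infty-\epsilon^2|\theta'-\theta|. \tag{C.2}$$

Select one node of $\mu$ for each of its hyperplanes that meets the interior of $\mathcal X$. Form $V$, $J_k$ and $S_k$ from these nodes, so that $\mu\in V$. We claim that
$$|E[A'(h)J_k\ell]|\le C(\epsilon+\sqrt\eta)\quad\text{if }|S_k|\ge\epsilon\text{ and }\|\ell\|_{S_k}\le1. \tag{C.3}$$

Replacing $v_i$ by $v_i+\lambda s_i\ell$ changes the network by at most $|\lambda\ell|$ everywhere. It changes it by exactly $\lambda I_i\ell$ wherever $|v_i|>|\lambda\ell|$. By moving at most two nodes and $\ell_0$, we thus obtain networks $\mu_\lambda$ with $|\mu_\lambda-\mu|\le3|\lambda\ell|$. Outside neighborhoods of the hyperplanes of these nodes, which shrink as $\lambda\to0$, we have $\mu_\lambda-\mu=\lambda J_k\ell$. Within $\mathcal X$, these hyperplanes lie in $S_k$. Therefore
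$$\frac{\mu_\lambda-\mu}\lambda\to J_k\ell\ \text{ a.e.},\qquad\limsup_{\lambda\to0}\frac{\|\mu_\lambda-\mu\|_\infty}{|\lambda|}\le3.$$
By (B.1), $\|\ell\|_\infty\le C/\epsilon$, so the parameter moves by at most $C|\lambda|/\epsilon$. The $Q$-term of $R$ changes by at most $C\epsilon\|\mu_\lambda-\mu\|_\infty$. Dividing (C.2) by $|\lambda|$ and letting $\lambda\to0$ from both sides gives (C.3).

**Step 2: Locating the true kinks.** Put $\tau=\|h\|_{[2]}$, so that $\tau^2\le C\epsilon$ by (A.2). Let $I_j^*=\mathbf 1\{v_j^*>0\}$.

If $\{v_j^*=0\}$ is a fitted hyperplane, put $t_j=0$ and $\hat I_j=I_j^*$. Otherwise, list all the distinct fitted and true hyperplanes with this one last. Let $t_j$ and $\hat I_j$ be the resulting half-width and indicator in Lemma B.1. The last coefficient of $h$ is $-s_j^*v_j^*$, and the slab has volume at least $ct_j$. The lemma gives $t_j\min(t_j,1)^2\le C\tau^2$. Writing $t=\max_jt_j$, we obtain
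$$t^3\le C\tau^2\le C\epsilon. \tag{C.4}$$

The constants $0,1$ and the other true hyperplanes would give values of $t_j$ bounded away from zero. So for small $\epsilon$, each $\hat I_j$ comes from a fitted hyperplane. Hence $h=g+e$, where
$$g=\mu-\ell_*-\sum_js_j^*\hat I_jv_j^*\in V,\qquad e=\sum_js_j^*(\hat I_j-I_j^*)v_j^*.$$
Here $E|e|\le Ct^2$ and $Ee^2\le Ct^3$. In particular, $\|g\|_{[2]}^2\le C\epsilon$.

**Step 3: The $L^1$ bound.** Write $g=\sum_kJ_k\ell_k$. By Lemma B.2(i), there is a $C_1\ge1$ with
$$|S_k|\min\{\|\ell_k\|_{S_k},1\}^2\le C_1\epsilon\quad\text{for all }k.$$
Let $\mathcal K=\{k:|S_k|>C_1\epsilon\}$ and $g_1=\sum_{k\in\mathcal K}J_k\ell_k$. For $k\in\mathcal K$ we have $\|\ell_k\|_{S_k}<1$. It follows that $|g_1|\le C$ and $Eg_1^2\le C\epsilon$. Moreover, $g=g_1$ outside a set of probability at most $C\epsilon$. Since $A'$ is bounded and Lipschitz, (A.1) gives
$$E|A'(h)-\kappa g_1|\le C(\epsilon+E|e|+Eg_1^2)\le C(\epsilon+t^2).$$
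Together with (C.3) and Lemma B.2(ii), this yields $E|g_1|\le C(\epsilon+\sqrt\eta+t^2)$. Therefore
$$\|h\|_{[1]}\le C(\epsilon+\sqrt\eta+t^2). \tag{C.5}$$
By (C.4), this proves (C.1) with exponent $2/3$ for every $K$.

**Step 4: At most one spare node.** Let $K\le K_*+1$. By (C.5), it suffices to prove $t^2\le C(\epsilon+\sqrt\eta)$. Suppose instead that $t^2/(\epsilon+\sqrt\eta)\to\infty$ along a sequence with $\epsilon\to0$. Then $t\to0$ and $\tau=o(t)$.

Apply Lemma B.3, so that $\Delta=O(\tau)$. We may assume that $t=t_j$ for a fixed $j$. If $\mathcal C_j$ were a singleton, part (iii) would give $t=O(\tau)$. Hence $\mathcal C_j$ has two elements, say $1$ and $2$. All other groups are then singletons, and there are no further nodes. Put
$$w=s_j^*(s_1v_1+s_2v_2),\qquad\tilde h=s_1(v_1)_++s_2(v_2)_+-s_j^*w_+.$$
Then $\|w-v_j^*\|_\infty=O(\tau)$ and $\|h-\tilde h\|_\infty=O(\tau)$.

Use $v=v_j^*$ as the coordinate on lines normal to $\{v=0\}$. Each of $v_1,v_2,w$ has the form $\lambda(v-y)$, where $\lambda>0$ and $y$ is an affine function that is constant on these lines and tends to zero. For $w$, we have $\|y\|_\infty=O(\tau)$.

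Since $s_1v_1+s_2v_2-s_j^*w=0$, one of the three functions is the sum of the other two. Call these two $\lambda_1(v-y_1)$ and $\lambda_2(v-y_2)$. On each line, $|\tilde h|$ is a tent with base between $y_1$ and $y_2$ and height $\chi|y_1-y_2|$, where $\chi=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$.

Put $T=\|y_1-y_2\|_\infty$. On each line meeting $\mathcal X$, the three zeros are within $T$ of one another. Hence $t\le T+O(\tau)$, and eventually $T\ge t/2$. Take a fixed cylinder in $\mathcal X$ that crosses $\{v=0\}$ normally. By (B.1), $|y_1-y_2|\ge cT$ on half of its base. Thus
$$cT\min(\chi T,1)^2\le\|\tilde h\|_{[2]}^2=O(\tau^2).$$
As $\tau^2/t\to0$, this gives $\chi T=O(\tau/\sqrt t)$, and so $\|h\|_\infty=O(\tau/\sqrt t)$. Now (A.2) gives $\tau^2=O(\epsilon^2/t+\eta)$. By (C.4), $t^4=O(\epsilon^2+\eta)$, a contradiction. This completes the proof of (C.1).

**Step 5: Removing the skip connection.** Let $\ell_*$ be constant. We claim that, for small $\epsilon$,
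$$\inf_{\mathcal N_K}R\le\inf_{\mathcal N_K^+}R+C\epsilon^{2\gamma}. \tag{C.6}$$
Otherwise, the gap divided by $\epsilon^{2\gamma}$ tends to infinity along some sequence of $(\epsilon,Q,\sigma)$ with $\epsilon\to0$. Take $\epsilon^2$-minimizers $\mu$ over $\mathcal N_K^+$ and apply Lemma B.3. By (C.1), the affine function $d=\ell_*-\ell_0$ satisfies $\|d\|_\infty=O(\epsilon^\gamma)$. But $\mu+d\in\mathcal N_K$, and Taylor's formula gives
$$R(\mu+d)-R(\mu)\le C\|d\|_\infty\big(\|h\|_{[1]}+\|d\|_\infty+\epsilon\big)=O(\epsilon^{2\gamma}).$$
This contradiction proves (C.6).

Every fit in $\mathcal N_K$ is therefore a $C\epsilon^{2\gamma}$-minimizer over $\mathcal N_K^+$. Since $C\epsilon^{2\gamma}\le\epsilon$ for small $\epsilon$, (C.1) gives $\|h\|_{[1]}\le C\epsilon^\gamma$. $\square$

### C.2 Proof of Theorem 3.1: Lower bounds, and Theorem 5.1(a)–(b)

**The linear bound.** By (A.1), there is a $y_0>0$ with $|A'(-y_0)|\ge c$. Let $Q$ be the law of $(X,Y+y_0)$ under $G$. Up to a constant,
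$$R(\mu)=(1-\epsilon)EA(h)+\epsilon EA(h-y_0).$$
This has a bounded second derivative in the intercept, so its first derivative at a fit is $O(\epsilon^{3/2})$. That derivative equals $\epsilon A'(-y_0)+O(\|h\|_{[1]})$. Hence $\|h\|_{[1]}\ge c\epsilon$.

For the remaining bounds we use the following observation.

**(K)** If the slopes of $k+1$ consecutive chords of a continuous piecewise linear function alternately rise and fall strictly, then the function has at least $k$ kinks there.

To see this, choose in each chord interval a point whose derivative is at least the chord slope (for a high chord) or at most the chord slope (for a low chord). Consecutive chosen derivatives differ.

**The contamination.** Let $r=K-K_*\ge2$, $v=v_1^*$ and $s=s_1^*$. Put $\nu=\nabla v/|\nabla v|^2$. Fix affinely independent points $z_1,\dots,z_p$ in $\{v=0\}$ that are interior to $\mathcal X$ and lie on no other true hyperplane. For $M\ge2$, small $\delta>0$ and $0<\omega\le\delta^3$, put
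$$u_i=\delta+i\omega,\qquad i=0,\dots,r+2.$$
Let $\zeta$ be the continuous piecewise linear function with kinks $u_1,\dots,u_{r+1}$ such that
$$\zeta(u)=0\ \ (u\le u_1),\qquad\zeta(u_i)=(-1)^iM\ \ (2\le i\le r),\qquad\zeta(u)=u\ \ (u\ge u_{r+1}).$$
It is a linear combination of the $r+1$ functions $(u-u_i)_+$, so
$$\tilde\mu=\mu_*-sv_++s\zeta(v)$$
belongs to $\mathcal N$. We have $EA(\tilde\mu-\mu_*)\le C\delta^3+C\omega A(M+1)$. Choose $\omega$ so small that this is at most $C\delta^3$, with $C$ independent of $M$.

Let $Q$ be uniform on the $p(r+3)$ points of the graph of $\tilde\mu$ above $z_k+u_i\nu$. Along each of the $p$ segments, the $r+1$ second differences of the responses alternate in sign and have magnitude at least $M/2$. By (K), a network whose residuals at all these points are at most $M/10$ has at least $r+1$ kinks on each segment. We call a network with this many kinks *pinned*.

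**The error of a pinned network.** Consider pinned networks with $\delta\to0$, and suppose that $h/\delta^2\to0$ in probability. We claim that, along a subsequence,
$$\|h-e_\delta\|_{[1]}=o(\delta^2),\qquad\text{where }e_\delta=-sv\,\mathbf 1\{0<v<\delta\}. \tag{C.7}$$

Lemma B.3 gives $\Delta=o(\delta^2)$. The nodes in $\mathcal C_2,\dots,\mathcal C_{K_*}$ eventually have no kink on the segments. Counting nodes, each of these groups is a singleton, and each of the other $r+1$ nodes has a kink on every segment. By the affine independence of the $z_k$, the hyperplanes of these $r+1$ nodes meet $\mathcal X$ only inside $\{|v-\delta|\le C\omega\}$. These nodes therefore form $\mathcal C_1$, and outside that slab their sum is $(sv+D_1)\mathbf 1\{v>\delta\}$. Thus $|h-e_\delta|\le C\Delta$ outside a set of probability $O(\delta^3)$, which proves (C.7).

Since $E|e_\delta|\asymp\delta^2$, (C.7) rules out $\|h\|_{[1]}=o(\delta^2)$. Hence there are $c,\delta_0>0$ such that
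$$\|h\|_{[1]}\ge c\delta^2\quad\text{for every pinned network with }\delta\le\delta_0. \tag{C.8}$$

**Theorem 5.1(a).** Take $M=2$ and $\delta=a\epsilon^{1/3}$. Fix $u\le1/5$ as in Lemma A.2. Every fit then has
$$Q\{|Y-\mu(X)|>u\}\le C(a^3+\epsilon^2).$$
For a small constant $a$ and small $\epsilon$, this is less than the mass of one atom. So every fit is pinned, and (C.8) applies. The same argument covers the rRNet.

**Theorem 5.1(b).** Take $\delta=\delta_0$ and $u=M/10$. Lemma A.2 bounds the same probability by $C/(\epsilon\rho(M/10))$. For large $M$, every fit is pinned, and (C.8) gives $\|h\|_{[1]}\ge c\delta_0^2$.

**The bound (3).** Use the contamination from part (a). For a constant $b$,
$$R(\mu+b)-R(\mu)\le(1-\epsilon)b\,EA'(h)+Cb^2+C\epsilon|b|.$$
Taking $b=\pm\epsilon$ shows that every rRNet fit satisfies $|EA'(h)|\le C\epsilon=o(\delta^2)$. If (3) failed, there would be a sequence of fits with $\epsilon\to0$ and $h/\delta^2\to0$ in probability. By (C.7), this would give $EA'(e_\delta)=o(\delta^2)$ along a subsequence. But $e_\delta$ has constant sign, so $|EA'(e_\delta)|\ge c\delta^2$ by (A.1). This is a contradiction. $\square$

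### C.3 Proof of Theorems 4.1 and 5.1(c)

The upper bound follows from (A.2). For the lower bound, put
$$N'=\prod_{l\ge2}(K_l+1),\qquad N=(K_1+1)N'.$$

**Step 1: Networks with the maximal number of kinks.** Restrict a network to a line parallel to the first axis, with coordinate $u\in[-1,1]$. Starting from $[-1,1]$, form the level-$l$ intervals by splitting each level-$(l-1)$ interval at the sign changes of the net inputs of layer $l$. These inputs are affine on that interval, so it splits into at most $K_l+1$ parts. The network thus has at most $N-1$ kinks (Chen, 2016).

Suppose that it has $N-1$ kinks $\xi_1<\dots<\xi_{N-1}$. Then every splitting is maximal. In particular, each net input of layer $l$ changes sign exactly once inside each level-$(l-1)$ interval and is nonzero at its endpoints. With $i_0=(K_1-1)N'$ and $i_1=K_1N'$, the last two level-one intervals are $[\xi_{i_0},\xi_{i_1}]$ and $[\xi_{i_1},1]$.

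A node in layer $l\ge2$ changes sign $\prod_{2\le i<l}(K_i+1)$ times on each of these two intervals. It therefore changes sign an even number of times on their union. So all such nodes have the same activation state on
$$P_-=(\xi_{i_0},\xi_{i_0+1})\qquad\text{and}\qquad P_+=(\xi_{N-1},1).$$
On $P_-\cup P_+$, the network is thus a single affine combination of $u$ and the first-layer outputs. This combination is continuous in $u$, and it is affine on each of the two level-one intervals. We conclude that *the lines representing the network on $P_-$ and $P_+$ meet at $u=\xi_{i_1}$.*

**Step 2: A maximal network close to the truth.** Consider a continuous piecewise linear function with kinks $b_1<\dots<b_K$ and successive slopes $\lambda_0,\dots,\lambda_K$. If $\lambda_0=\lambda_2-\lambda_3$, then up to a constant it equals
$$\sum_{k\ne3}(\lambda_k-\lambda_{k-1})(u-b_k)_++(\lambda_3-\lambda_2)(b_3-u)_+.$$
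It is therefore computed by one layer of $K$ nodes.

Let $\delta$ be small and $\omega=\delta^2$. For $l\ge2$ and $K=K_l$, define $Z_l$ on $[0,\infty)$ by the slopes
$$\lambda_K=1,\qquad\lambda_i=(-1)^{K-i}/\omega\ \ (1\le i<K),\qquad\lambda_0=\lambda_2-\lambda_3,$$
and by requiring each of its first $K$ pieces to map onto $[0,1]$. Its last piece is $u-d_l$, where $0<d_l\le K_l\omega$.

Define $Z_1$ on $[-1,1]$ in the same way with $K=K_1$, with two changes. We put $\lambda_{K-1}=-1$ before defining $\lambda_0$, and the first $K$ pieces map onto $[0,H]$. Since $K_1\ge4$, we have $|\lambda_0|>1/\omega$. The first $K$ pieces therefore have total length $(1+O(\omega))H$. Choose $H=1+\delta+O(\omega)$ so that they end at $\delta$. Then $Z_1(u)=|u-\delta|$ outside an initial interval of length $O(\omega)$.

Put $\tilde\mu(x)=Z_L\circ\dots\circ Z_1(x_1)$, which belongs to $\mathcal N_{\mathbf K}$, and let $d=\sum_{l\ge2}d_l$. The slopes of every $Z_l$ alternate in sign. The image of each piece of $Z_l$ contains $[0,d]$, which contains all the kinks of $Z_L\circ\dots\circ Z_{l+1}$. Downward induction on $l$ now gives the following facts about $\tilde\mu$ as a function of $u=x_1$.

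- It has $N$ pieces, alternately increasing and decreasing. It takes values in $[0,2]$ and varies by at least $\min(1,H)-d\ge1/2$ on each piece.
- Its kinks $b_1<\dots<b_{N-1}$ satisfy $b_i=-1+O(\omega)$ for $i\le i_0$, and $b_i=\delta+O(\omega)$ for $i>i_0$.
- On its two long pieces it equals $|u-\delta|-d$.

In particular, $EA(\tilde\mu-\mu_*)\le C\delta^2$.

**Step 3: The contamination.** Let $w_i$ be one third of the length of the shorter piece adjacent to $b_i$. The two long pieces are not adjacent, so $w_i=O(\omega)$. The intervals $[b_i-w_i,b_i+w_i]$ are disjoint. The second difference of $\tilde\mu$ at $b_i-w_i,\ b_i,\ b_i+w_i$ has magnitude at least $1/6$.

Under $Q$, let $X_1$ be uniform on these $3(N-1)$ points. Let the other coordinates be independent and uniform on $[-1,1]$, and let $Y=\tilde\mu(X)$. Take $\delta=a\sqrt\epsilon$, and fix a threshold $u_0\le1/30$ as in Lemma A.2. For a small constant $a$ and small $\epsilon$, every fit satisfies
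$$Q\{|Y-\mu(X)|>u_0\}\le\frac1{6N}.$$
So on at least half of the lines parallel to the first axis, all $3(N-1)$ residuals are at most $1/30$.

Fix such a line. Since $4/30<1/6$, the fit has a kink in every interval $(b_i-w_i,b_i+w_i)$. Step 1 applies, with $\xi_i=b_i+O(\omega)$. Hence $h$ agrees with affine functions $h_-$ on $[-3/4,-1/4]$ and $h_+$ on $[1/4,3/4]$. The fitted lines $h_-(u)-u$ and $h_+(u)+u$ meet at $\xi_{i_1}$, so
$$h_-(\xi_{i_1})-h_+(\xi_{i_1})=2\xi_{i_1}\ge\delta.$$
By (B.1), one of $|h_\pm|$ is at least $c\delta$ on half of its interval. Integrating over the lines proves (4), both for (5) and for the rRNet. $\square$

### C.4 Proof of the claim in Example 3.1

Let $\delta$ be the design point nearest to $a\epsilon^{1/3}$, and let $Q$ be the point mass at $(\delta,2)$. Let $\tilde\mu\in\mathcal N_3$ have kinks at $\delta$ and $\delta\pm2/n$, and let it equal $0$ to their left, $2$ at $\delta$, and $x$ to their right. Then
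$$EA(\tilde\mu-\mu_*)\le C(\delta^3+1/n).$$
For small $a$ and large $n\epsilon$, Lemma A.2 with $u=1$ shows that every fit has $\mu(\delta)\ge1$.

By (A.2), each interval $[k\delta/8,(k+1)\delta/8]$ with $k\in\{4,6,9,11\}$ contains a design point at which $h^2\le C\epsilon/\delta$. At these four points, $\mu=o(1)$ as $\epsilon\to0$. Applying (K) to these points and $\delta$ shows that all three kinks of $\mu$ lie in $(\delta/2,3\delta/2)$. Thus $\mu$ is affine on $[-1,\delta/2]$, and
$$h(x)+h(-x)=2\mu(0)-x\qquad(0<x\le\delta/2).$$
The right side has magnitude at least $\delta/16$ at half or more of the design points in this range. Hence $\|h\|_{[1]}\ge c\delta^2$. $\square$
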